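# Performance Limits of LMS Filters with Independent Cyclostationary Inputs of Arbitrary Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean-square behavior of the least mean-square (LMS) filter with a cyclostationary input can be computed once the fourth-order moments of the input are given. We determine how good this behavior can be when only second-order information is given. We consider temporally independent inputs with finite fourth moments, and temporally independent noise that is independent of the input. Let $\mu$ be the step-size and let $P[0],\dots,P[N_0-1]$ be the total input powers over one period. For every filter length $M$ and every input distribution, mean-square stability requires $\prod_k|1-\mu P[k]|<1$, and the steady-state misadjustments $\nu[k]$ satisfy
$$\prod_k\big[(1-\mu P[k])^2+(\mu P[k])^2/\nu[k]\big]\le 1.$$
Neither condition can be improved in terms of the powers. If the input distribution may have period $MN_0$, then every step-size allowed by the first condition is stable for some input, and every profile allowed by the second occurs for some input and noise variances. When the input covariance matrices have common eigenvectors, we also find the best convergence factor over all distributions with those covariances. The main tool is an inequality for the Cholesky pivots of the coefficients covariance matrix.

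## I. Introduction

Two simple rules describe the LMS algorithm when its input vectors are i.i.d. with covariance matrix $\mathbf C$. Mean-square stability requires $\mu\,\mathrm{tr}\,\mathbf C<2$, whatever the distribution [3]. The misadjustment is commonly predicted by $\mu\,\mathrm{tr}\,\mathbf C/(2-\mu\,\mathrm{tr}\,\mathbf C)$ [2, Ch. 16]. Both rules involve only the input power, and both are exact for inputs of constant norm. Many communications signals have periodic rather than constant statistics, so one would like to know what replaces these rules.

Existing analyses of the cyclostationary case compute the performance of a given input model. White Gaussian inputs with periodic power were treated in [4], white non-Gaussian inputs in [5], and colored inputs with periodic power in [6]. Shlezinger and Todros [1] allowed general periodic second- and fourth-order moments. They obtained a spectral-radius criterion for stability and a formula for the periodic steady-state mean-squared error (MSE), both built from $M^2\times M^2$ matrices of fourth-order moments. Their explicit step-size condition [1, Cor. 3] asks that every phase of the period be stable on its own. It is only sufficient, and they observe that stronger conditions hold in particular scenarios.

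This leaves open how far such improvements can go. To our knowledge, the only necessary condition in second-order terms available for general cyclostationary inputs is convergence in the mean, which is too permissive by a factor of $M$ already for white stationary inputs. The stationary argument does not extend, because it uses the self-adjointness of the one-step covariance operator, and a product of such operators is not self-adjoint. Indeed, two phases that are arbitrarily unstable on their own can form a stable filter (Section V).

**Main Contributions:** We prove converse bounds that hold for all temporally independent cyclostationary inputs with finite fourth moments, under independent noise, and we construct inputs that meet them.

1. *Stability.* The condition $\prod_k|1-\mu P[k]|<1$ is necessary for every $M$. Consequently, the stable step-sizes have total length at most $2^{2-1/N_0}/P_G$, where $P_G$ is the geometric mean of the powers. The constant is sharp for every $N_0$.
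2. *Steady state.* One product inequality describes exactly which misadjustment profiles can occur for given powers, when the noise variances are free. If all $\mu P[k]<2$, it implies a waterbed law: the stationary formula can be beaten at some phases only by losing at others.
3. *Given covariances.* When the covariances have common eigenvectors, inputs that excite one eigenvector at a time achieve the infimum of the convergence factor. For a time-invariant optimal filter, they also match or improve the steady-state MSE of any other input at all phases simultaneously.

The inputs that show sharpness in items 1 and 2 have powers of period $N_0$ and distributions of period $MN_0$.

Section II formulates the problem, and Section III presents the limits. Section IV identifies optimal distributions for given covariances, Section V gives examples, and Section VI concludes. All proofs are in the Appendix.

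## II. Preliminaries and Problem Formulation

### A. Notations

We write $\succeq$ and $\succ$ for the positive semi-definite order, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_*$ for the sum of the singular values, and $\mathbf e_i$ for the coordinate vectors of $\mathbb C^M$. Phase indices $k$ are taken modulo the period, and $\prod_k$ and $\sum_k$ run over one period.

The $i$-th *pivot* of an $M\times M$ matrix $\mathbf Q\succeq0$ is
$$\pi_i(\mathbf Q)\triangleq\min\{\mathbf w^H\mathbf Q\mathbf w:\ w_i=1,\ w_l=0\text{ for }l>i\}.$$
From the definition, $\pi_i$ is monotone and superadditive, and $\pi_i(\mathbf Q)\le Q_{ii}$, with equality for diagonal $\mathbf Q$. If $\mathbf Q=\mathbf G\mathbf G^H\succ0$ is the Cholesky factorization, then $\pi_i(\mathbf Q)=G_{ii}^2$ and $\det\mathbf Q=\prod_i\pi_i(\mathbf Q)$. The last identity extends to singular $\mathbf Q$ by taking limits.

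### B. Sparse Inputs

Let $\omega$ denote a unit-modulus QPSK symbol, drawn independently at each use. A random vector is *sparse* if it equals $\omega\,\mathbf a_i/\sqrt{p_i}$ with probability $p_i$ and zero with the remaining probability, where the $\mathbf a_i$ are fixed linearly independent vectors. It is zero-mean and proper, with covariance $\sum_i\mathbf a_i\mathbf a_i^H$. It is *aligned* with an orthonormal basis $\{\mathbf u_i\}$ if $\mathbf a_i=\sqrt{\lambda_i}\,\mathbf u_i$, where terms with $\lambda_i=0$ are omitted.

An *allocation* for a non-negative vector $\mathbf c$ is a non-negative vector $\mathbf p$ with $\sum_ip_i\le1$ and $p_i>0$ whenever $c_i>0$. Define
$$\phi(c,p)\triangleq1-2c+c^2/p,\qquad \phi(0,p)\triangleq1 .$$
For $p\le1$ we have $\phi(c,p)\ge(1-c)^2\ge0$.

### C. Problem Formulation

As in [1], the signal of interest is $d[n]=\mathbf h_M^H[n]\mathbf x[n]+v[n]$, where the optimal filter $\mathbf h_M[n]\in\mathbb C^M$ is deterministic with period $N_0$. For a step-size $\mu>0$, the LMS recursion is
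$$\mathbf h[n+1]=\mathbf h[n]+\mu\,\mathbf x[n]e^*[n],\qquad e[n]=d[n]-\mathbf h^H[n]\mathbf x[n].$$
Let $\mathbf C[n]\triangleq\mathbb E\{\mathbf x[n]\mathbf x^H[n]\}$ and $P[n]\triangleq\mathrm{tr}\,\mathbf C[n]$. The following assumptions hold throughout.

- **AS1.** The vectors $\mathbf x[n]$ are independent, zero-mean and proper, with finite fourth moments. Their distributions have period $N_0$, and $P[n]>0$. Singular covariances are allowed.
- **AS2.** The variables $v[n]$ are independent, zero-mean, and independent of the input. Their variances $\sigma^2[n]>0$ have period $N_0$.
- **AS3.** The initial vector $\mathbf h[0]$ has finite second moments and is independent of the input and the noise.

Temporal independence is the standard sufficient condition for the independence assumption in [1]. Define the operators
$$\mathcal F_n(\mathbf Q)\triangleq\mathbb E\big\{(\mathbf I-\mu\mathbf x[n]\mathbf x^H[n])\,\mathbf Q\,(\mathbf I-\mu\mathbf x[n]\mathbf x^H[n])\big\},\qquad \mathcal L\triangleq\mathcal F_{N_0-1}\circ\cdots\circ\mathcal F_0 .$$
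The *convergence factor* $\varrho$ is the spectral radius of $\mathcal L$. It does not depend on the starting phase. We call the filter *mean-square stable* if $\varrho<1$, which is the criterion of [1, Thm. 2].

Finally, let $\lambda_i[n]$ be the eigenvalues of $\mathbf C[n]$, and set
$$c_i[n]\triangleq\mu\lambda_i[n],\qquad L[n]\triangleq\textstyle\sum_ic_i[n]=\mu P[n].$$

## III. LMS Performance Limits

### A. Time-Evolution of the Coefficients Covariance

Let $\mathbf m[n]\triangleq\mathbb E\{\mathbf h[n]\}-\mathbf h_M[n]$, and let $\mathbf K[n]$ be the covariance matrix of $\mathbf h[n]$. The first lemma restates the moment relations of [1] in the form we need.

**Lemma 1** (Covariance relation). *With all quantities on the right evaluated at time $n$,*
$$\mathbf K[n+1]=\mathcal F_n(\mathbf K)+\mu^2\,\mathrm{Cov}(\mathbf x\mathbf x^H\mathbf m)+\mu^2\sigma^2\mathbf C,\tag{1}$$
$$\mathbb E\{|e[n]|^2\}=\sigma^2+\mathbf m^H\mathbf C\mathbf m+\mathrm{tr}(\mathbf C\mathbf K).\tag{2}$$
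*If $\varrho<1$, then $\mathbf m[nN_0+k]\to\mathbf m_k$ and $\mathbf K[nN_0+k]\to\mathbf K_k\succ0$ as $n\to\infty$. The vectors $\mathbf m_k$ depend only on $\mu$, $\mathbf h_M$ and the covariances, and they vanish if $\mathbf h_M$ is time-invariant. The matrices $\mathbf K_k$ form the unique periodic solution of (1) with $\mathbf m=\mathbf m_k$.*

[Proof: Appendix A]

The next lemma is the key step. In the eigenbasis of the input covariance, every input makes all the pivots grow at least as fast as some aligned sparse input does.

**Lemma 2** (Pivot relation). *Fix $n$, and write all matrices in an orthonormal eigenbasis of $\mathbf C[n]$. Let $\mathbf Q\succ0$, $s\ge0$, and $\mathbf Q'\succeq\mathcal F_n(\mathbf Q)+\mu^2s\,\mathbf C[n]$. Then there is an allocation $\mathbf p$ for $\mathbf c[n]$ such that*
$$\pi_i(\mathbf Q')\ge\phi(c_i[n],p_i)\,\pi_i(\mathbf Q)+\mu^2s\,\lambda_i[n],\qquad i=1,\dots,M.\tag{3}$$

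[Proof: Appendix B]

The eigenbasis may change with time, but the product of the pivots does not depend on the basis. For $\theta\ge1$, define
$$\Gamma_\theta(\mathbf c)\triangleq\inf_{\mathbf p}\prod_{i=1}^M\phi(c_i,p_i/\theta),$$
where the infimum is over the allocations for $\mathbf c$.

**Lemma 3** (Reduction to the power). *Let $L=\sum_ic_i>0$. Then $\Gamma_\theta(\mathbf c)\ge1-2L+\theta L^2$, with equality if only one $c_i$ is non-zero. If all $c_i$ are equal, then $\Gamma_1(\mathbf c)=\big(1-L(2-L)/M\big)^M$.*

[Proof: Appendix C]

**Theorem 1** (Determinant time-evolution). *Let $\mathbf Q$, $\mathbf Q'$ and $s$ be as in Lemma 2, and put $\theta=1+s/\mathrm{tr}(\mathbf C[n]\mathbf Q)$. Then*
$$\frac{\det\mathbf Q'}{\det\mathbf Q}\ \ge\ \Gamma_\theta(\mathbf c[n])\ \ge\ (1-L[n])^2+\frac{s\,L^2[n]}{\mathrm{tr}(\mathbf C[n]\mathbf Q)}.\tag{4}$$
*In particular, (4) holds with $\mathbf Q=\mathbf K[n]$, $\mathbf Q'=\mathbf K[n+1]$ and $s=\sigma^2[n]$ whenever $\mathbf K[n]\succ0$.*

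[Proof: Appendix D]

The right side of (4) contains neither $M$ nor any fourth-order moment. It is the exact growth factor of the coefficient variance of a scalar filter with a constant-modulus input of the same power.

### B. Convergence Limits and Steady-State MSE

**Theorem 2** (Necessary condition for mean-square stability).

*(a) Every input satisfying AS1 has*
$$\varrho^M\ \ge\ \prod_k\Gamma_1(\mathbf c[k])\ \ge\ \prod_k(1-\mu P[k])^2 .\tag{5}$$
*Hence mean-square stability requires*
$$\prod_{k}|1-\mu P[k]|<1.\tag{6}$$

*(b) For every $M$ and all positive $P[0],\dots,P[N_0-1]$, there is an input of period $MN_0$, with power $P[n\bmod N_0]$ at time $n$, that is stable for exactly the step-sizes satisfying (6). For any single such step-size, a stable input with these powers can be chosen with non-singular covariances.*

*(c) Fix $\mu$ and the eigenvalues $\lambda_i[k]$. Among inputs of period $MN_0$ whose covariance at time $n$ has the eigenvalues $\lambda_i[n\bmod N_0]$, the infimum of the convergence factor over $MN_0$ samples is $\prod_{k=0}^{N_0-1}\Gamma_1(\mathbf c[k])$.*

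[Proof: Appendix E]

Taking the product in (6) over $MN_0$ samples gives the same condition. Thus (6) is the strongest necessary condition that can be stated in terms of the periodic power sequence.

The set defined by (6) need not be an interval. For the powers $1$ and $10$, it contains $\mu=1$ but not $\mu=1/2$. Its size, however, obeys a universal bound.

**Corollary 1** (Size of the stability region).

*(a) Let $P_G\triangleq\big(\prod_kP[k]\big)^{1/N_0}$. The set of mean-square stable step-sizes has Lebesgue measure at most $2^{2-1/N_0}/P_G$. For every $N_0$, a scalar input of period $N_0$ attains this bound.*

*(b) If $P[k]\equiv P$, then stability requires $\mu<2/P$, however the other statistics vary. For every periodic covariance sequence with trace $P$ and $\sum_k\mathbf C[k]\succ0$, some input of period $N_0$ with these covariances is stable for all $\mu<2/P$.*

[Proof: Appendix F]

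For a stable filter, (2) shows that the steady-state MSE at phase $k$ is
$$\xi[k]=\sigma^2[k]\,(1+\nu[k])+\mathbf m_k^H\mathbf C[k]\mathbf m_k,\qquad \nu[k]\triangleq\frac{\mathrm{tr}(\mathbf C[k]\mathbf K_k)}{\sigma^2[k]}>0 .$$
The last term of $\xi[k]$ is a lag error, which is the same for all distributions with the given covariances. We call $\nu[k]$ the *misadjustment*. For time-invariant $\mathbf h_M$, it is the usual ratio of the excess MSE to the noise variance.

**Theorem 3** (Steady-state misadjustment region).

*(a) Every mean-square stable filter, with any periodic $\mathbf h_M[n]$, satisfies*
$$\prod_k\Big[(1-\mu P[k])^2+\frac{(\mu P[k])^2}{\nu[k]}\Big]\le1.\tag{7}$$

*(b) Conversely, fix $M$, $\mu$, and positive numbers $P[k]$, $\nu[k]$, $0\le k<N_0$, that satisfy (7). Then there are an input of period $MN_0$ and noise variances of period $N_0$ for which, with time-invariant $\mathbf h_M$, the filter is stable and has power $P[n\bmod N_0]$ and steady-state misadjustment $\nu[n\bmod N_0]$ at phase $n$.*

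[Proof: Appendix G]

**Corollary 2** (Waterbed law). *Suppose that the filter is stable and that $L[k]<2$ for all $k$. Let $\nu^\circ[k]\triangleq L[k]/(2-L[k])$ be the stationary formula evaluated at phase $k$. Then*
$$\sum_kL[k]\,(2-L[k])\,\log\frac{\nu[k]}{\nu^\circ[k]}\ \ge\ 0 .\tag{8}$$
*For all such powers and all noise variances, equality is attained with $M=N_0$ and time-invariant $\mathbf h_M$.*

[Proof: Appendix H]

For constant power, (8) says that the geometric mean of the misadjustment over a period is at least $\mu P/(2-\mu P)$. The name refers to the analogous logarithmic constraint of Bode on feedback sensitivity [7].

### C. Discussion

For $N_0=1$, condition (6) is the bound $\mu<2/\mathrm{tr}\,\mathbf C$ of [3], and (7) becomes $\nu\ge\mu P/(2-\mu P)$.

The use of a determinant as a potential is not new. The quantity $\inf_{\mathbf Q\succ0}\det\mathcal F_n(\mathbf Q)/\det\mathbf Q$ is Gurvits' capacity of the operator $\mathcal F_n$ [8], and volume arguments underlie converse theorems in stochastic control [9]. The standard estimate here is Minkowski's determinant inequality [10], which bounds the capacity from below by
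$$\big(\mathbb E\,|1-\mu\|\mathbf x[n]\|^2|^{2/M}\big)^M.$$
This gives (6) for $M\le2$. For $M\ge3$ it can be arbitrarily small at any fixed $\mu P[n]\ge1$: let $\mu\|\mathbf x[n]\|^2$ equal $1$ except on a rare event. Theorem 1 replaces this estimate by $(1-\mu P[n])^2$ in every dimension, and it also accounts for the noise and the eigenvalues.

## IV. Optimal Distributions for Given Covariance Matrices

In this section the covariance matrices are fixed, and all competing inputs have period $N_0$.

### A. Covariances with Common Eigenvectors

Suppose that $\mathbf C[k]=\sum_i\lambda_i[k]\mathbf u_i\mathbf u_i^H$ for a fixed orthonormal basis $\{\mathbf u_i\}$. In this setting, [1, Cor. 1] gives the exact condition for convergence in the mean, which is $\max_i\prod_k|1-c_i[k]|<1$. The next theorem is its mean-square counterpart over all distributions.

**Theorem 4** (Optimality of aligned sparse inputs).

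*(a) The infimum of $\varrho$ over all inputs with these covariances is*
$$\varrho^\star=\inf_{\mathbf p[0],\dots,\mathbf p[N_0-1]}\ \max_i\ \prod_k\Big[(1-c_i[k])^2+c_i^2[k]\Big(\frac1{p_i[k]}-1\Big)\Big],\tag{9}$$
*where $\mathbf p[k]$ ranges over the allocations for $\mathbf c[k]$, and factors with $c_i[k]=0$ equal $1$. In particular, some distribution is stable at step-size $\mu$ if and only if $\varrho^\star<1$.*

*(b) For every stable input there are allocations for which all the products in (9) are below $1$ and*
$$\sigma^2[k]\,\nu[k]\ \ge\ \sum_i\lambda_i[k]\,q_i[k]\quad\text{for all }k,\tag{10}$$
*where $q_i$ is the periodic solution of*
$$q_i[k+1]=\phi(c_i[k],p_i[k])\,q_i[k]+\mu^2\sigma^2[k]\lambda_i[k].\tag{11}$$
*If $\mathbf h_M$ is time-invariant, the aligned sparse input with these allocations attains (10) at every phase.*

[Proof: Appendix I]

Setting every $p_i[k]=1$ in (9) would give the square of the mean convergence factor. The constraint $\sum_ip_i[k]\le1$ is therefore the exact price of mean-square stability.

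### B. White Inputs

For white inputs, a single distribution is optimal at all phases and all step-sizes.

**Corollary 3** (Optimality of constant-norm white inputs). *Let $\mathbf C[k]=(P[k]/M)\mathbf I$ and $a[k]\triangleq1-L[k](2-L[k])/M$. Then $\varrho\ge\prod_ka[k]$. If the filter is stable, then $\sigma^2[k]\nu[k]\ge P[k]q[k]$ for all $k$, where $q$ is the periodic solution of*
$$q[k+1]=a[k]q[k]+\mu^2\sigma^2[k]P[k]/M.$$
*Every white input with $\|\mathbf x[k]\|^2=P[k]$ attains the first bound. It attains the second when $\mathbf h_M$ is time-invariant.*

[Proof: Appendix J]

Scalar recursions of this type were derived for particular white input models in [4], [5]. Corollary 3 shows that the constant-modulus recursion bounds all white inputs satisfying AS1, including those with dependent entries.

### C. Arbitrary Covariances

Without common eigenvectors we have no closed form like (9). Sparse inputs still exhaust all possible steady states, although they need not be aligned.

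**Proposition 1** (Sparse representation). *For every mean-square stable filter there is a sparse input with the same period and covariances such that, for the same $\mu$, $\mathbf h_M$ and noise, the filter is stable and has the same $\mathbf K_k$ and $\xi[k]$ at every phase.*

[Proof: Appendix K]

The sparse input may depend on $\mu$, $\mathbf h_M$ and the noise variances. Optimizing the steady-state MSE over all distributions thus reduces to a search over $O(N_0M^2)$ parameters, whereas the fourth-order moments have $O(N_0M^4)$ entries.

## V. Examples

### A. Large Fourth Moments Do Not Force Instability

Fix $\mu$, and let $M=N_0=2$. Let $r_0,r_1$ be independent, real and symmetric, with $\mathbb E\{r_k^2\}=s_k>0$ and finite fourth moments. In each period, independently, take
$$\mathbf x[0]=\omega\mu^{-1/2}(1,r_0)^T,\qquad\mathbf x[1]=\omega\mu^{-1/2}(r_1,1)^T.$$
Both covariances are non-singular, and $\mu P[k]=1+s_k$. The transition matrix over one period is
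$$\begin{pmatrix}1-r_1^2&-r_1\\-r_1&0\end{pmatrix}\begin{pmatrix}0&-r_0\\-r_0&1-r_0^2\end{pmatrix}=\begin{pmatrix}r_0r_1&*\\0&r_0r_1\end{pmatrix}.$$
Its expected Kronecker square is triangular, with all diagonal entries equal to $s_0s_1$. Hence $\varrho=s_0s_1$, and (5) holds with equality.

Now take $s_0=s_1=1/2$, so that $\varrho=1/4$. A phase that is stable on its own must have a step-size below
$$2P[k]/\mathbb E\{\|\mathbf x[k]\|^4\}=3\mu/(2+\mathbb E\{r_k^4\}),$$
as the Rayleigh quotient of $\mathcal F_k$ at $\mathbf I$ shows. This is arbitrarily small compared with $\mu$ when $\mathbb E\{r_k^4\}$ is large. So the stable step-size $\mu$ can exceed the thresholds of both phases, and hence the bound of [1, Cor. 3], by any factor.

### B. The Stationary Argument Gives a False Condition

For $N_0=1$, Jensen's inequality and the Rayleigh quotient show that replacing $\mathbb E\{(\mathbf x^H\mathbf Q\mathbf x)\mathbf x\mathbf x^H\}$ by $\mathrm{tr}(\mathbf C\mathbf Q)\mathbf C$ cannot raise the largest eigenvalue of $\mathcal F_0$. This replacement is not valid for periodic inputs.

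Let $M=2$ and $N_0=4$, and let $\mu\mathbf C[k]$ run through
$$\mathrm{diag}(1,0),\quad b\,\mathbf I,\quad \mathrm{diag}(0,1),\quad b\,\mathbf I,\qquad b>1 .$$
The replaced operator acts on diagonal matrices by
$$(q_1,q_2)\mapsto\big((1-c_1)^2q_1+c_1c_2q_2,\ \ (1-c_2)^2q_2+c_1c_2q_1\big).$$
This is also the true action for an input with independent scaled QPSK entries. Over the phases $1,2,3,0$ it maps $(0,1)$ to $(0,b^4)$, so the QPSK input has $\varrho\ge b^4$.

In contrast, the aligned sparse input with $p_i[k]=\lambda_i[k]/P[k]$ has $\varrho=0$, because each product in (9) contains the factor $\phi(1,1)=0$. The two inputs have the same covariances and the same deterministic norms.

### C. Temporal Independence Cannot Be Dropped

Let $M=1$. Let $|x[n]|^2$ alternate between $1/\mu$ and a constant $a$, with a fair random time offset and independent QPSK phases. This input is stationary, and $\mu P=(1+\mu a)/2$ is arbitrarily large. Yet any two consecutive factors $1-\mu|x[n]|^2$ have product zero. Thus (6) fails for dependent inputs.

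## VI. Conclusions

For temporally independent cyclostationary inputs, the scalar constant-modulus filter sets the limits of LMS adaptation at a given power sequence. No filter length or input distribution enlarges its stability region (6) or escapes the misadjustment constraint (7). For covariances with common eigenvectors, aligned sparse inputs give the best convergence factor. Two questions remain open: a closed form for that factor without common eigenvectors, and the exact steady-state optimum when $\mathbf h_M$ varies with time.

## Appendix

We use four elementary facts.

**F1.** *We have $\varrho=\lim_j\|\mathcal L^j(\mathbf I)\|^{1/j}$. If $\mathcal L(\mathbf Q)\preceq\eta\mathbf Q$ for some $\mathbf Q\succ0$, then $\varrho\le\eta$.*

Indeed, $\mathcal L$ preserves the semi-definite order, and the matrices $0\preceq\mathbf X\preceq\mathbf I$ span all matrices. So $\|\mathcal L^j\|$ is comparable to $\|\mathcal L^j(\mathbf I)\|$, and Gelfand's formula applies.

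**F2.** *If $\varrho<1$, then $\sum_k\mathbf C[k]\succ0$. Conversely, suppose that $\sum_k\mathbf C[k]\succ0$ and that a periodic sequence $\mathbf Q_k\succeq0$ satisfies $\mathbf Q_{k+1}\succeq\mathcal F_k(\mathbf Q_k)+s_k\mathbf C[k]$ with all $s_k>0$. Then all $\mathbf Q_k\succ0$, and $\varrho<1$.*

If $\mathbf w^H\mathbf C[k]\mathbf w=0$, then $\mathbf x^H[k]\mathbf w=0$ almost surely. In that case $\mathcal F_k(\mathbf w\mathbf w^H)=\mathbf w\mathbf w^H$, and $\mathbf w^H\mathcal F_k(\mathbf Z)\mathbf w=\mathbf w^H\mathbf Z\mathbf w$ for all $\mathbf Z$. The first identity proves the first claim.

For the converse, set $\mathbf Z_0=0$ and $\mathbf Z_{k+1}=\mathcal F_k(\mathbf Z_k)+s_k\mathbf C[k]$. If $\mathbf w^H\mathbf Z_{k+1}\mathbf w=0$, then $\mathbf w^H\mathbf C[k]\mathbf w=0$, and so $\mathbf w^H\mathbf Z_k\mathbf w=0$. Backward induction gives $\mathbf Z_{N_0}\succ0$. Since $\mathbf Q_0\succeq\mathcal L(\mathbf Q_0)+\mathbf Z_{N_0}$, we get $\mathbf Q_0\succ0$, and $\varrho<1$ by F1. The same argument applies from any starting phase.

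**F3.** *Let $a_k\ge0$ and $b_k$ be periodic, with $\prod_ka_k<1$. Then $q_{k+1}=a_kq_k+b_k$ has a unique periodic solution, and every periodic $z$ with $z_{k+1}\ge a_kz_k+b_k$ satisfies $z\ge q$.*

The comparison follows from $z_k-q_k\ge(\prod_la_l)(z_k-q_k)$.

**F4.** *For a sparse input aligned with a fixed basis, $\mathcal F_k$ maps $\mathrm{diag}(q_i)$ to $\mathrm{diag}(\phi(c_i[k],p_i[k])q_i)$ in that basis. Hence $\varrho=\max_i\prod_k\phi(c_i[k],p_i[k])$. If $\varrho<1$ and $\mathbf h_M$ is time-invariant, then $\mathbf K_k=\mathrm{diag}(q_i[k])$, with $q_i$ given by (11).*

Here $\mathbf x\mathbf x^H$ is diagonal, and $\mathbb E\{(1-\mu|x_i|^2)^2\}=\phi(c_i,p_i)$. The remaining claims follow from F1 and Lemma 1.

### A. Proof of Lemma 1

Let $\tilde{\mathbf h}[n]=\mathbf h[n]-\mathbb E\{\mathbf h[n]\}$. Since $\mathbf h[n]$, $\mathbf x[n]$ and $v[n]$ are independent,
$$\mathbf m[n+1]=(\mathbf I-\mu\mathbf C[n])\mathbf m[n]+\mathbf h_M[n]-\mathbf h_M[n+1],$$
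$$\tilde{\mathbf h}[n+1]=(\mathbf I-\mu\mathbf x\mathbf x^H)\tilde{\mathbf h}-\mu(\mathbf x\mathbf x^H-\mathbf C)\mathbf m+\mu\mathbf xv^*.$$
The three terms in the second line are uncorrelated, because $\tilde{\mathbf h}$ and $v$ have zero mean. This gives (1). Likewise, $e=v-(\tilde{\mathbf h}+\mathbf m)^H\mathbf x$ gives (2).

Let $\boldsymbol\Phi$ be the ordered product of the matrices $\mathbf I-\mu\mathbf C[k]$ over a period. Jensen's inequality gives $\boldsymbol\Phi^j(\boldsymbol\Phi^j)^H\preceq\mathcal L^j(\mathbf I)$. So if $\varrho<1$, the mean recursion, sampled once per period, is stable with a constant forcing term. Then (1), sampled once per period, is stable with a convergent forcing term. Both recursions therefore converge to their unique periodic solutions. Finally, $\mathbf K_k\succ0$ by F2. ∎

### B. Proof of Lemma 2

Drop the index $n$, so that $\mu\mathbf C=\mathrm{diag}(c_i)$. Write $d_i=\pi_i(\mathbf Q)$ and $f_i=\pi_i(\mathcal F(\mathbf Q))$. Monotonicity and superadditivity give $\pi_i(\mathbf Q')\ge f_i+\mu^2s\lambda_i$. It thus suffices to find an allocation with $f_i\ge\phi(c_i,p_i)d_i$ for all $i$.

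Let $\mathbf Q=\mathbf G\mathbf G^H$, with $\mathbf G$ lower triangular and $G_{ii}=\sqrt{d_i}$. Let $\mathbf w_i$ attain the minimum that defines $f_i$. The matrix $\mathbf W$ with rows $\mathbf w_i^H$ is lower triangular with unit diagonal. For arbitrary $y_i\ge0$, put $\mathbf Y=\mathrm{diag}(y_i)$ and
$$\mathbf S=\mathbf Y\mathbf W\mathbf G,\qquad\mathbf R=\mu\,\mathbf Y\mathbf W\mathbf x\mathbf x^H\mathbf G,\qquad\mathbf T=\mathbb E\{\mathbf R\}=\mathbf Y\mathbf W\,\mathrm{diag}(c_i)\,\mathbf G .$$
Both $\mathbf S$ and $\mathbf T$ are lower triangular, with $S_{ii}=y_i\sqrt{d_i}$ and $T_{ii}=c_iS_{ii}$. Moreover,
$$\sum_iy_i^2f_i=\mathbb E\{\|\mathbf S-\mathbf R\|_F^2\}=\|\mathbf S-\mathbf T\|_F^2+\mathbb E\{\|\mathbf R\|_F^2\}-\|\mathbf T\|_F^2.\tag{12}$$

Since $\mathbf R$ has rank at most one, $\|\mathbf R\|_F=\|\mathbf R\|_*$. By convexity, $\mathbb E\{\|\mathbf R\|_F^2\}\ge\|\mathbf T\|_*^2$.

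Let $\tau_i$ be the singular values of $\mathbf T$, and let $\wedge^2\mathbf T$ be its second compound matrix, whose entries are the $2\times2$ minors of $\mathbf T$. The singular values of $\wedge^2\mathbf T$ are $\tau_i\tau_l$ for $i<l$. Its trace is $\sum_{i<l}T_{ii}T_{ll}$, because $\mathbf T$ is triangular. Therefore
$$\|\mathbf T\|_*^2-\|\mathbf T\|_F^2=2\|{\wedge^2}\mathbf T\|_*\ge2\,|\mathrm{tr}\,{\wedge^2}\mathbf T|=2\sum_{i<l}T_{ii}T_{ll}.$$
Also, $\|\mathbf S-\mathbf T\|_F^2\ge\sum_i(1-c_i)^2S_{ii}^2$. Substituting these bounds into (12) gives
$$\sum_iy_i^2g_i\ \ge\ \Big(\sum_iy_ic_i\sqrt{d_i}\Big)^2,\qquad g_i\triangleq f_i-(1-2c_i)d_i .\tag{13}$$

Taking $\mathbf y=\mathbf e_i$ shows that $g_i\ge c_i^2d_i$. If $c_i=0$, this says $f_i\ge d_i$, and we set $p_i=y_i=0$. If $c_i>0$, we set
$$p_i=c_i^2d_i/g_i>0,\qquad y_i=c_i\sqrt{d_i}/g_i,$$
so that $f_i=\phi(c_i,p_i)d_i$. With this choice of $\mathbf y$, (13) reads $\sum_ip_i\ge(\sum_ip_i)^2$. Hence $\sum_ip_i\le1$. ∎

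### C. Proof of Lemma 3

Let $p_1,p_2>0$ with $p_1+p_2\le1$, and put $b_i=c_i/p_i-1$. Then $\phi(c_i,p_i)=1+p_i(b_i^2-1)$, and expansion gives
$$\phi(c_1,p_1)\phi(c_2,p_2)-\phi(c_1+c_2,p_1+p_2)=p_1p_2\Big[(b_1b_2-1)^2+\Big(\frac1{p_1+p_2}-1\Big)(b_1-b_2)^2\Big]\ge0 .$$
All factors are non-negative, so we may merge the coordinates with $c_i>0$ one at a time. Since $\phi$ is non-increasing in $p$, we obtain
$$\prod_i\phi(c_i,p_i/\theta)\ge\phi(L,1/\theta)=1-2L+\theta L^2.$$
If only one $c_i$ is non-zero, the choice $p_i=1$ gives equality.

Now suppose that all $c_i=c$. We may assume that $\sum_ip_i=1$. For $p+p'\le1$,
$$\phi(c,p)\phi(c,p')=(1-2c)^2+\frac{c^2(p+p')\,\phi(c,p+p')}{pp'},$$
which is non-increasing in $pp'$ at fixed $p+p'$. Replacing a pair $p<1/M<p'$ by $1/M$ and $p+p'-1/M$ therefore does not increase the product. At most $M-1$ such steps lead to the uniform allocation, and $\phi(L/M,1/M)=1-L(2-L)/M$. ∎

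### D. Proof of Theorem 1

Work in an eigenbasis of $\mathbf C[n]$, and take $\mathbf p$ from Lemma 2. Put $\zeta=\mathrm{tr}(\mathbf C[n]\mathbf Q)$ and $t_i=\lambda_i\pi_i(\mathbf Q)/\zeta$. Since $\pi_i(\mathbf Q)\le Q_{ii}$, the vector $\mathbf t$ is an allocation. So is
$$\tilde{\mathbf p}=\big(\mathbf p+(\theta-1)\mathbf t\big)/\theta.$$
For $c_i>0$, dividing (3) by $\pi_i(\mathbf Q)$ and applying the Cauchy–Schwarz inequality gives
$$\frac{\pi_i(\mathbf Q')}{\pi_i(\mathbf Q)}\ge1-2c_i+c_i^2\Big(\frac1{p_i}+\frac{\theta-1}{t_i}\Big)\ge1-2c_i+\frac{\theta^2c_i^2}{p_i+(\theta-1)t_i}=\phi(c_i,\tilde p_i/\theta).$$
For $c_i=0$ the ratio is at least $1$. Multiplying over $i$ and applying Lemma 3 proves (4). The last claim follows from (1). ∎

### E. Proof of Theorem 2

(a) Theorem 1 with $s=0$ gives $\det\mathcal F_k(\mathbf Q)\ge\Gamma_1(\mathbf c[k])\det\mathbf Q$ for $\mathbf Q\succ0$. The inequality is trivial for singular $\mathbf Q\succeq0$. Hence
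$$\|\mathcal L^j(\mathbf I)\|^M\ge\det\mathcal L^j(\mathbf I)\ge\Big(\prod_k\Gamma_1(\mathbf c[k])\Big)^j,$$
where the norm is the operator norm. Now (5) follows from F1 and Lemma 3.

(c) The lower bound is (5) applied with period $MN_0$. For the upper bound, choose any allocations $\mathbf p[k]$. Use the corresponding sparse input aligned with the coordinate basis, and shift the coordinates cyclically by one position after every $N_0$ samples. Within $MN_0$ samples, each coordinate meets each pair $(c_i[k],p_i[k])$ exactly once. By F4, the convergence factor is $\prod_k\prod_i\phi(c_i[k],p_i[k])$. Take the infimum over the allocations.

(b) Use the same construction with eigenvalues $(P[k],0,\dots,0)$ and $p_1[k]=1$. This input does not depend on $\mu$, and its convergence factor is $\prod_k(1-\mu P[k])^2$.

To obtain non-singular covariances at a given stable $\mu$, replace $\mathbf x[n]$ by
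$$\sqrt{1-\epsilon}\,\mathbf x[n]+\sqrt{\epsilon P[n]/M}\,\mathbf z[n],$$
with independent standard proper Gaussian vectors $\mathbf z[n]$. The powers are unchanged, and $\varrho$ is continuous at $\epsilon=0$. ∎

### F. Proof of Corollary 1

(a) We use Pólya's theorem [11]: for a real monic polynomial $f$ of degree $N\ge1$ and any $a>0$, the set $\{t\in\mathbb R:|f(t)|\le a\}$ has measure at most $4(a/2)^{1/N}$. By (6), every stable step-size satisfies $|\prod_k(\mu-1/P[k])|<P_G^{-N_0}$. The bound follows.

For equality we use the Chebyshev nodes familiar from Richardson iteration [12]. Fix $\ell>0$, and let $x[n]=\omega\sqrt{P[n]}$ with
$$\frac1{P[k]}=\ell\sin^2\frac{(2k+1)\pi}{4N_0},\qquad 0\le k<N_0.$$
Then $\prod_k(1-\mu P[k])=T_{N_0}(1-2\mu/\ell)$, where $T_{N_0}$ is the Chebyshev polynomial. The filter is therefore stable on $(0,\ell)$, except at $N_0-1$ points. Comparing leading coefficients gives $\ell=2^{2-1/N_0}/P_G$.

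(b) Necessity is (6). For sufficiency, take at each phase the sparse input aligned with an eigenbasis of $\mathbf C[k]$, with $p_i[k]=\lambda_i[k]/P$. Then $\|\mathbf x[k]\|^2=P$, so
$$\mathbf I=\mathcal F_k(\mathbf I)+\mu(2-\mu P)\mathbf C[k].$$
By F2, the filter is stable for $\mu P<2$. ∎

### G. Proof of Theorem 3

(a) Apply Theorem 1 with $\mathbf Q=\mathbf K_k\succ0$, $\mathbf Q'=\mathbf K_{k+1}$ and $s=\sigma^2[k]$. Multiply (4) over a period. The determinants cancel, and (7) remains.

(b) Put
$$a_k=\phi(L[k],p_k)+L^2[k]/\nu[k]>0.$$
If all $p_k=1$, then $\prod_ka_k\le1$ by (7). Moreover, $a_0\to\infty$ as $p_0\to0$. We may therefore choose $p_k\in(0,1]$ with $\prod_ka_k=1$. Define $q_0=1$ and $q_{k+1}=a_kq_k$, so that $q_{N_0}=1$, and set $\sigma^2[k]=P[k]q_k/\nu[k]$. Then
$$q_{k+1}=\phi(L[k],p_k)\,q_k+\mu^2\sigma^2[k]P[k].$$

Divide a period of length $MN_0$ into $M$ blocks of $N_0$ samples. At position $k$ of block $i$, let the input be $\omega\sqrt{P[k]/p_k}\,\mathbf e_i$ with probability $p_k$, and zero otherwise. By F4,
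$$\varrho=\prod_k\phi(L[k],p_k)<\prod_ka_k=1.$$
The steady-state covariance is diagonal. Its $i$-th entry equals $q_k$ at position $k$ of block $i$, and $1$ outside that block. The misadjustment at position $k$ is thus $P[k]q_k/\sigma^2[k]=\nu[k]$. ∎

### H. Proof of Corollary 2

Let $w_k=L[k](2-L[k])\in(0,1]$. By the weighted arithmetic–geometric mean inequality, the $k$-th factor in (7) satisfies
$$1-w_k+w_k\frac{\nu^\circ[k]}{\nu[k]}\ \ge\ \Big(\frac{\nu^\circ[k]}{\nu[k]}\Big)^{w_k}.$$
Taking logarithms in (7) gives (8).

For equality, let $M=N_0$ and $\mathbf x[k]=\omega\sqrt{P[k]}\,\mathbf e_{k+1}$ for $0\le k<N_0$. By F4 the filter is stable, and coordinate $k+1$ has the constant steady-state variance $\mu\sigma^2[k]/(2-L[k])$. Hence $\nu[k]=\nu^\circ[k]$ for all $k$. ∎

### I. Proof of Theorem 4

Work in the basis $\{\mathbf u_i\}$. The factors in (9) equal $\phi(c_i[k],p_i[k])$.

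(a) By F4, aligned sparse inputs approach $\varrho^\star$. Conversely, take any input and any $\eta>\varrho$. The matrix
$$\mathbf Q_0=\sum_{j\ge0}\eta^{-j}\mathcal L^j(\mathbf I)\succ0$$
satisfies $\mathcal L(\mathbf Q_0)=\eta(\mathbf Q_0-\mathbf I)$. Define $\mathbf Q_{k+1}=\mathcal F_k(\mathbf Q_k)+\epsilon\mathbf I\succ0$ for $0\le k<N_0$. For small $\epsilon>0$ we have $\mathbf Q_{N_0}\preceq\eta\mathbf Q_0$. Lemma 2 with $s=0$ now gives allocations such that, for every $i$,
$$\eta\,\pi_i(\mathbf Q_0)\ge\pi_i(\mathbf Q_{N_0})\ge\pi_i(\mathbf Q_0)\prod_k\phi(c_i[k],p_i[k]).$$
Thus $\varrho^\star\le\eta$. Let $\eta$ decrease to $\varrho$.

(b) Apply Lemma 2 to $\mathbf K_k$ and $\mathbf K_{k+1}$ at each phase. The positive periodic sequence $z_i[k]=\pi_i(\mathbf K_k)$ then satisfies (11) with "$\ge$" in place of "$=$". By F2, for each $i$ some $\lambda_i[k]$ is positive. Hence
$$\prod_k\phi(c_i[k],p_i[k])<\prod_k\frac{z_i[k+1]}{z_i[k]}=1.$$
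F3 gives $z_i\ge q_i$. Since $\mathrm{tr}(\mathbf C[k]\mathbf K_k)\ge\sum_i\lambda_i[k]z_i[k]$, we obtain (10). Attainment follows from F4. ∎

### J. Proof of Corollary 3

The first bound follows from (5) and Lemma 3. For the second, let $z[k]=(\det\mathbf K_k)^{1/M}$. Minkowski's inequality [10] states that $\det^{1/M}$ is superadditive on positive semi-definite matrices. Together with (1), Theorem 1 for $s=0$, and Lemma 3, it gives
$$z[k+1]\ge a[k]z[k]+\mu^2\sigma^2[k]P[k]/M .$$
As $\prod_ka[k]\le\varrho<1$, F3 yields $z\ge q$. Therefore
$$\mathrm{tr}(\mathbf C[k]\mathbf K_k)=\frac{P[k]}M\,\mathrm{tr}\,\mathbf K_k\ge P[k]z[k]\ge P[k]q[k].$$

If $\|\mathbf x[k]\|^2=P[k]$, then $\mathcal F_k(\mathbf I)=a[k]\mathbf I$. So $\varrho=\prod_ka[k]$ by F1. For a stable filter with time-invariant $\mathbf h_M$, Lemma 1 then gives $\mathbf K_k=q[k]\mathbf I$. ∎

### K. Proof of Proposition 1

Fix a phase $k$. Put $\mathbf Q=\mathbf K_k+\mathbf m_k\mathbf m_k^H\succ0$ and $\mathbf D=\mathbb E\{(\mathbf x^H\mathbf Q\mathbf x)\mathbf x\mathbf x^H\}$. In steady state, (1) reads
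$$\mathbf K_{k+1}=\mathbf K_k-\mu(\mathbf C\mathbf K_k+\mathbf K_k\mathbf C)+\mu^2\big(\mathbf D-\mathbf C\mathbf m_k\mathbf m_k^H\mathbf C+\sigma^2\mathbf C\big).$$
It involves the input distribution only through $\mathbf C$ and $\mathbf D$. We construct a sparse input with the same two matrices.

The matrices $\mathbf C$ and $\mathbf D$ have the same range, and $\mathbf x$ lies in it almost surely. Simultaneous diagonalization by congruence gives a basis $\{\mathbf a_i\}$ of this range and numbers $\delta_i>0$ with
$$\mathbf C=\sum_i\mathbf a_i\mathbf a_i^H,\qquad\mathbf D=\sum_i\delta_i\mathbf a_i\mathbf a_i^H.$$
Write $\mathbf x=\sum_iz_i\mathbf a_i$. Then $\mathbb E\{\mathbf xz_i^*\}=\mathbf a_i$, and the random variables $\psi_i=z_i\sqrt{\mathbf x^H\mathbf Q\mathbf x/\delta_i}$ are orthonormal.

Let $\mathbf y=\mathbf Q^{1/2}\mathbf x/\sqrt{\mathbf x^H\mathbf Q\mathbf x}$, with $\mathbf y=0$ when $\mathbf x=0$. Then $\mathbb E\{\mathbf y\psi_i^*\}=\mathbf Q^{1/2}\mathbf a_i/\sqrt{\delta_i}$. By Bessel's inequality, the numbers $p_i=\mathbf a_i^H\mathbf Q\mathbf a_i/\delta_i$ satisfy
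$$\sum_ip_i\le\mathbb E\{\|\mathbf y\|^2\}\le1.$$
The sparse input defined by $\mathbf a_i$ and $p_i$ has covariance $\mathbf C$, and its matrix $\mathbf D$ is $\sum_i(\mathbf a_i^H\mathbf Q\mathbf a_i/p_i)\,\mathbf a_i\mathbf a_i^H$, which equals the original one.

Make this replacement at every phase. The matrices $\mathbf K_k$ still solve (1) with $\mathbf m=\mathbf m_k$, so the new filter is stable by F2. By Lemma 1 it has the same $\mathbf m_k$ and $\mathbf K_k$, and by (2) the same $\xi[k]$. ∎
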